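\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Counting Queries in Compressed Genotyping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carriers of a rare allele can be found by sequencing pools of specimens. The light Chinese design of Erlich, Gordon, Brand, Hannon and Mitra builds the pools from $w$ pairwise coprime integers above a threshold $\kappa$. Their main theorem states that the best choice needs $t=\Theta(w\kappa+\frac12w^2\log w)$ queries. We derive this from one counting inequality, with no sieve and no induction on $w$. The proof is elementary, self-contained, and valid for all $\kappa$ and $w$. With the prime number theorem, the same lines give $t\sim w\kappa+\frac12w^2\log w$ whenever $\kappa+w\to\infty$. The original argument also asserts that $t-w\kappa\sim\frac12w^2\log w$. We show that this further assertion is false, and that for most $\kappa$ the correct constant is $e^\gamma/2$.
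\end{abstract}

\section{INTRODUCTION}

A carrier screen looks for a few individuals among thousands. Sequencing the specimens in pools can reduce its cost, provided that two quantities stay small: the number of pools, or \emph{queries}, and the number of pools that each specimen enters, called the \emph{weight}.

Erlich et al.~\cite{EGBHM} addressed both with the \emph{light Chinese design}. It groups $n$ specimens by their residues modulo $w$ pairwise coprime integers, each larger than $\kappa=\lceil\sqrt n\,\rceil-1$. The weight is $w$, and the number of queries is the sum of the moduli. Their analysis ends in the estimate
\begin{equation}\label{main}
t=\Theta\bigl(w\kappa+\tfrac12w^2\log w\bigr)
\end{equation}
for the smallest such sum \cite[Theorem 14]{EGBHM}.

The argument given there studies the short interval above $\kappa$ that contains the moduli, and such intervals are hard to control. This suggests a question: \emph{can the moduli be estimated without sieving a short interval?} They can. The $i$th modulus of an optimal design has about $\pi(\kappa)+i$ primes below it, and this fact determines its size to first order.

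\subsection{Related work}

Disjunct matrices and the pair-counting bound on their size go back to Kautz and Singleton~\cite{KS}. Inan, Kairouz and \"Ozg\"ur~\cite{IKO} studied them under a weight constraint. They obtained $w\sqrt n$ queries from Reed--Solomon codes when $\sqrt n\ge w$ is a prime power. That is a different design, and it does not give (\ref{main}). Eppstein, Goodrich and Hirschberg~\cite{EGH} used Chinese remainder pooling without a threshold, and bounded its cost by a sum of initial primes.

The only earlier argument for (\ref{main}) that we know is the one in \cite{EGBHM}. We keep one idea from it: an unused prime can be exchanged for a larger modulus. We combine this with the folklore observation that pairwise coprime composites have distinct least prime factors, and hence are few.

Pairwise coprime subsets of intervals were studied by Erd\H os and Selfridge~\cite{ES}. Zhang and Li~\cite[Chapter 5]{ZL} determined their largest size in a typical interval by comparison with integers free of small prime factors, and treated exceptional intervals by covering them with primes. Section~\ref{excess} borrows both devices and applies them to the sum of the moduli. The proof of (\ref{main}) uses neither.

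Section~\ref{prelim} states the problem, and Section~\ref{design} proves the main theorem. Section~\ref{excess} corrects the finer assertions of \cite{EGBHM}, and Section~\ref{conclusion} concludes. The appendix recalls the proof of Chebyshev's estimate.

\section{THE WINDOW PROBLEM - PRELIMINARIES}\label{prelim}

\subsection{Notations}

The letter $p$ denotes a prime, $\pi(x)$ is the number of primes up to $x$, and $\log$ is to base $e$. We write $A\asymp B$ for $A=\Theta(B)$, $A\sim B$ for $A/B\to1$, and $u_+$ for $\max(u,0)$.

Put $f(u)=u\log u$ and $f(0)=0$. If $A\sim B$ and $A\to\infty$, then $f(A)\sim f(B)$. Since $\log(1+u)\le u$, for $a,b\ge0$ we have
\begin{equation}\label{add}
0\le f(a+b)-f(a)-f(b)\le a+b.
\end{equation}
Chebyshev's estimate $\pi(x)\asymp x/\log x$ is proved in the appendix. The prime number theorem~\cite{MV} sharpens it to $\pi(x)\sim x/\log x$. As $x\to\infty$, these give respectively
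\begin{equation}\label{primes}
f(\pi(x))\asymp x
\qquad\text{and}\qquad
f(\pi(x))\sim x.
\end{equation}

\subsection{The Light Chinese Design}

\begin{definition}\label{valid}
Let $\kappa,w\ge1$ be integers. A set $Q=\{q_1<\dots<q_w\}$ of integers, called \emph{windows}, is \emph{valid} if its members exceed $\kappa$ and are pairwise coprime. It is \emph{optimal} if it has the least sum among valid sets. We denote this least sum by $t$.
\end{definition}

This is the minimization problem posed in \cite[Section III-C]{EGBHM}, to which (\ref{main}) refers.

For $n\ge2$ specimens, take $\kappa=\lceil\sqrt n\,\rceil-1$ and form one pool for each residue class of each window. Two specimens cannot share two pools, because their labels would differ by a multiple of $q_iq_j\ge n$. So the $w$ pools of a specimen cannot all be met by $w-1$ other specimens. A design with this property is called \emph{$(w-1)$-disjunct}.

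We recall the benchmark from \cite{KS,EGBHM}. Consider any $(w-1)$-disjunct design of weight $w\ge2$ with $T$ pools, none of size one. If two specimens shared two pools, the second and at most $w-2$ others would meet every pool of the first. Hence $n\binom w2\le\binom T2$, and
\begin{equation}\label{bench}
T>\sqrt{w(w-1)n}.
\end{equation}

\section{QUERY DESIGN}\label{design}

\subsection{Locating the Windows}

\begin{lemma}\label{count}
If $Q$ is optimal, then for $1\le i\le w$,
\begin{equation}\label{key}
0\le\pi(\kappa)+i-\pi(q_i)\le\sqrt{q_i}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Every prime $p\in(\kappa,q_w]$ belongs to $Q$. Otherwise we could put $p$ in place of the one window that it divides, or in place of $q_w$ if it divides none, and obtain a valid set with a smaller sum.

The middle expression in (\ref{key}) is therefore the number of composites among $q_1,\dots,q_i$. Their least prime factors are distinct and at most $\sqrt{q_i}$.
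\end{IEEEproof}

\subsection{Counting the Queries}

\begin{theorem}\label{thm}
The optimal number of queries satisfies:
\begin{enumerate}
\item[(a)] $t\asymp w\kappa+\frac12w^2\log w$ for all $\kappa,w\ge1$, with absolute constants;
\item[(b)] $t\sim w\kappa+\frac12w^2\log w$ as $\kappa+w\to\infty$ in any manner.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\approx$ stand for $\asymp$ in part (a) and for $\sim$ in part (b), and use the corresponding half of (\ref{primes}).

As $\kappa+i\to\infty$, we have $q_i\ge\kappa+i\to\infty$, so $\sqrt{q_i}=o(\pi(q_i))$. Lemma~\ref{count} then gives $\pi(q_i)\sim\pi(\kappa)+i$. By (\ref{primes}) and (\ref{add}), uniformly in $w$,
\begin{equation}\label{chain}
\begin{split}
q_i\approx f(\pi(q_i))&\sim f(\pi(\kappa)+i)\\
&\sim f(\pi(\kappa))+f(i)\approx\kappa+i\log i.
\end{split}
\end{equation}
The last step also holds for bounded $\kappa$, since $f(i)$ then dominates both sides.

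Now sum over $i$. For fixed $K$, the terms with $\kappa+i<K$ contribute a bounded amount, since $\pi(q_i)<K$ for them by (\ref{key}). Hence, as $\kappa+w\to\infty$,
\[
t\approx\sum_{i=1}^w(\kappa+i\log i)
=w\kappa+\tfrac12w^2\log w+O(w^2).
\]
The error term is negligible because $\kappa/w+\frac12\log w\to\infty$. In part (a), the finitely many remaining pairs $(\kappa,w)$ affect only the constants.
\end{IEEEproof}

Part (a) is (\ref{main}), and part (b) makes its constant exact. The proof uses optimality only through (\ref{key}), which the first $w$ primes above $\kappa$ also satisfy. These primes are therefore an asymptotically optimal choice of windows.

\begin{corollary}\label{cor}
As $n\to\infty$, the largest optimal window, which is the number of barcodes needed, satisfies $q_w\sim\sqrt n+w\log w$. If $w\ge2$ and $w\log w=o(\sqrt n)$, then $t\sim w\sqrt n$. This is within a factor $(1+o(1))\sqrt{w/(w-1)}$ of (\ref{bench}).
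\end{corollary}

\begin{IEEEproof}
Put $\kappa\sim\sqrt n$ in (\ref{chain}) and in Theorem~\ref{thm}(b).
\end{IEEEproof}

\subsection{Comparison to the Original Argument}

The route in \cite{EGBHM} passes through the discrepancy $\delta=q_w-\kappa$. It starts from the density of primes near $\kappa$, iterates a sieve until an upper bound on $\delta$ stabilizes, and uses a second sieve for a lower bound. It then passes from $\delta$ to $t$ by induction on $w$. Here Lemma~\ref{count} and the chain (\ref{chain}) replace all of these steps.

Together with the appendix, the proof of part (a) quotes no result on the distribution of primes. Part (b) quotes the prime number theorem, and an input of that strength is unavoidable. Indeed, for $\kappa=1$ the optimal set consists of the first $w$ primes. The statement that their sum is asymptotic to $\frac12w^2\log w$ is an equivalent form of that theorem.

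\section{THE EXCESS OVER THE THRESHOLD}\label{excess}

Write $\sigma=t-w\kappa$. If $w\to\infty$ and $\kappa=O(w\log w)$, then Theorem~\ref{thm}(b) and (\ref{chain}) give
\begin{equation}\label{claim}
\sigma\sim\tfrac12w^2\log w,\qquad \delta\sim w\log w.
\end{equation}
In \cite{EGBHM}, Theorem 12 and the proof of Theorem 14 assert (\ref{claim}) for large $w$ and $\kappa\to\infty$. In that regime both assertions are false. The argument exponentiates $\sum_{p\le y}1/p\sim\log\log y$, which loses a constant factor. It also applies an average density to one particular short interval. We determine the effect of each step.

\subsection{Typical Thresholds}

Let $R_y(h)$ count the integers in $(\kappa,\kappa+h]$ that have no prime factor at most $y$. Mertens' theorem~\cite{MV} states that
\[
\rho_y:=\prod_{p\le y}\Bigl(1-\frac1p\Bigr)\sim\frac{e^{-\gamma}}{\log y}
\qquad(y\to\infty),
\]
where $\gamma$ is the Euler--Mascheroni constant and $e^\gamma=1.781\ldots$. The next bound is due to Hausman and Shapiro~\cite{HS}.

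\begin{lemma}\label{var}
Let $\kappa$ be uniform modulo $P=\prod_{p\le y}p$, and let $h\ge0$ be an integer. Then $R_y(h)$ has mean $h\rho_y$ and variance at most $h\rho_y$.
\end{lemma}

\begin{IEEEproof}
The mean is immediate. By the Chinese Remainder Theorem, $\kappa+j$ and $\kappa+k$ are both coprime to $P$ with probability
\[
\prod_{p\le y}\Bigl(1-\frac2p+\frac{\mathbf 1_{p\mid j-k}}p\Bigr)
=\sum_{m\mid P}c_m\mathbf 1_{m\mid j-k},
\]
where $c_m=m^{-1}\prod_{p\mid P/m}(1-2/p)\ge0$. Factoring over the primes gives $\sum c_m=\rho_y$ and $\sum c_m/m=\rho_y^2$. At most $h^2/m+h$ pairs $1\le j,k\le h$ have $m\mid j-k$. Hence $\mathbb E\,R_y(h)^2\le h^2\rho_y^2+h\rho_y$.
\end{IEEEproof}

\begin{theorem}\label{typical}
Fix $0<\varepsilon<1/5$. For each sufficiently large $w$, there is a periodic set of thresholds $\kappa$, of density at least $1-\varepsilon$, on which every optimal set satisfies
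\[
\Bigl|\frac{\sigma}{w^2\log w}-\frac{e^\gamma}2\Bigr|\le\varepsilon,
\qquad
\Bigl|\frac{\delta}{w\log w}-e^\gamma\Bigr|\le\varepsilon.
\]
\end{theorem}

\begin{IEEEproof}
Put $H=\lceil2w\log w\rceil$ and $\rho=e^{-\gamma}/\log w$. Take $\kappa$ uniform modulo $\prod_{p\le H}p$; this residue determines all the counts $R_y(h)$ below. By Lemma~\ref{var} and Mertens' theorem, uniformly for $h\le H$ and $y\in\{w,H\}$,
\begin{equation}\label{conc}
\mathbb E\,|R_y(h)-h\rho|\le\sqrt{H\rho_y}+H|\rho_y-\rho|=o(w).
\end{equation}
Let $S_y=\sum_{0\le h<H}(w-R_y(h))_+$, and let $h_\pm=\lfloor(e^\gamma\pm\varepsilon)w\log w\rfloor\le H$. Note that $\pi(w)=o(w)$. Since $H\rho>w$, we also have
\[
\sum_{0\le h<H}(w-h\rho)_+=\frac{w^2}{2\rho}+O(w).
\]
So (\ref{conc}) and Markov's inequality show that, with probability $1-o(1)$,
\begin{gather}
S_y=\bigl(\tfrac12e^\gamma+o(1)\bigr)w^2\log w\quad(y=w,H),\label{sums}\\
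R_w(h_-)+\pi(w)<w\le R_H(h_+).\label{ends}
\end{gather}
Fix such a $\kappa$. If a valid set has $N(h)$ members up to $\kappa+h$, its sum is $w\kappa+\sum_{h\ge0}(w-N(h))$.

At most $\pi(w)$ of its members have a prime factor at most $w$, so $N(h)\le R_w(h)+\pi(w)$. This gives $\sigma\ge S_w-H\pi(w)$ and, by (\ref{ends}), $\delta>h_-$.

Conversely, an integer counted by $R_H(h_+)$ is coprime to every other integer in $(\kappa,\kappa+H]$, since a common prime factor would divide their difference. By (\ref{ends}) there are at least $w$ such integers. The first $w$ form a valid set, so $\sigma\le S_H$. Any windows above $\kappa+h_+$ could all be exchanged for unused integers of this kind, lowering the sum. So $\delta\le h_+$. With (\ref{sums}), these four bounds prove the theorem.
\end{IEEEproof}

\subsection{Exceptional Thresholds}

No other constant makes (\ref{claim}) true for every large $\kappa$. Let $Y(x)$ be the length of the longest run of consecutive integers that each have a prime factor at most $x$. We use the fact, which goes back to Westzynthius, that $Y(x)/x\to\infty$. See \cite[Theorem 2]{FGKT} for a stronger bound.

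\begin{theorem}\label{worst}
For every $C$ and each sufficiently large $w$, there is a residue class of thresholds $\kappa$ on which $\sigma\ge Cw^2\log w$ and $\delta\ge Cw\log w$.
\end{theorem}

\begin{IEEEproof}
Let $x$ be the $\lfloor w/2\rfloor$th prime, so that $x\asymp w\log w$ by (\ref{primes}). Choose $\kappa$ modulo $\prod_{p\le x}p$ so that each integer in $(\kappa,\kappa+Y(x)]$ has a prime factor at most $x$. This interval holds at most $\pi(x)\le w/2$ windows. Hence $w\delta\ge\sigma\ge wY(x)/2$.
\end{IEEEproof}

\section{CONCLUSION}\label{conclusion}

An optimal set of windows contains every prime in its range and few composites. This places its $i$th member at $(1+o(1))(\kappa+i\log i)$, and summation gives the query count of the light Chinese design for all thresholds and weights. The formula describes the total, and the term $w\kappa$ cannot in general be subtracted from both sides. For large $w$, the difference is close to $\frac12e^\gamma w^2\log w$ at most thresholds and is of larger order at some. We have not determined its maximal order.

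\appendix[Chebyshev's Estimate]

We include the classical argument of Chebyshev and Erd\H os. The integer $B=\binom{2m}m$ lies between $2^m$ and $4^m$. The exponent of $p$ in $B$ is
\[
\sum_{k\ge1}\bigl(\lfloor2m/p^k\rfloor-2\lfloor m/p^k\rfloor\bigr).
\]
Each term is $0$ or $1$, and it vanishes when $p^k>2m$. The first term is $1$ when $m<p\le2m$. Therefore
\[
m^{\pi(2m)-\pi(m)}\le B\le(2m)^{\pi(2m)}.
\]
The right inequality gives $\pi(2m)\ge m\log2/\log(2m)$. The left gives $\pi(2^{k+1})-\pi(2^k)\le2^{k+1}/k$ for $k\ge1$, and summing over $k<r$ yields $\pi(2^r)=O(2^r/r)$. Since $\pi$ is nondecreasing, $\pi(x)\asymp x/\log x$ for $x\ge2$.

\begin{thebibliography}{9}

\bibitem{EGBHM}
Y. Erlich, A. Gordon, M. Brand, G. J. Hannon, and P. P. Mitra, ``Compressed genotyping,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 2, pp. 706--723, 2010. Our numbering and comments refer to the 2009 preprint, arXiv:0909.3691.

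\bibitem{KS}
W. H. Kautz and R. C. Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 10, pp. 363--377, 1964.

\bibitem{IKO}
H. A. Inan, P. Kairouz, and A. \"Ozg\"ur, ``Sparse combinatorial group testing,'' arXiv:1711.05403.

\bibitem{EGH}
D. Eppstein, M. T. Goodrich, and D. S. Hirschberg, ``Improved combinatorial group testing algorithms for real-world problem sizes,'' \emph{SIAM J. Comput.}, vol. 36, no. 5, pp. 1360--1375, 2007.

\bibitem{ES}
P. Erd\H os and J. L. Selfridge, ``Complete prime subsets of consecutive integers,'' in \emph{Proc. Manitoba Conf. Numerical Mathematics}, 1971, pp. 1--14.

\bibitem{ZL}
J. Zhang and Y. Li, ``Uniformly prime graphs: A comprehensive study,'' arXiv:2612.00979, 2026.

\bibitem{MV}
H. L. Montgomery and R. C. Vaughan, \emph{Multiplicative Number Theory I: Classical Theory}. Cambridge Univ. Press, 2007, Chapters 2 and 6.

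\bibitem{HS}
M. Hausman and H. N. Shapiro, ``On the mean square distribution of primitive roots of unity,'' \emph{Comm. Pure Appl. Math.}, vol. 26, pp. 539--547, 1973.

\bibitem{FGKT}
K. Ford, B. Green, S. Konyagin, and T. Tao, ``Large gaps between consecutive prime numbers,'' \emph{Ann. of Math.}, vol. 183, pp. 935--974, 2016; arXiv:1408.4505.

\end{thebibliography}
\end{document}
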